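# Model selection in high-dimensional mixtures of experts without boundedness or domination assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint selection of the number of experts, polynomial degrees, relevant variables, ranks and covariance blocks in polynomial softmax-gated block-diagonal mixtures of experts (PSGaBloME). The oracle inequality of Nguyen et al. (2023) for this problem requires bounded covariates, bounded parameters, and a true density that is dominated by a member of every model. We remove all of these conditions by comparing candidates through likelihood ratios clipped at several levels. The new inequality holds for every data-dependent set of candidates and has exponential deviations. It keeps a leading constant arbitrarily close to one, and it has a smaller bias term and a penalty of no larger order. Its constants depend on no feature of the models, and it extends to elliptical experts. For penalized maximum likelihood itself, we remove every boundedness condition except that on the covariances, and show that domination cannot simply be dropped. A minimax lower bound for linear gates and experts matches our rate up to one logarithm, and up to a universal constant in a regime that includes scalar responses.

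**Keywords:** mixture of experts, oracle inequality, robust estimation, variable selection, low rank, minimax rate.

## 1. Introduction

Our aim is to estimate the conditional law of a multivariate response from heterogeneous data with many covariates, assuming nothing about that law beyond the existence of a density. Mixtures of experts (MoE; Jacobs et al., 1991) are natural approximating models. Their non-asymptotic theory has relied on compact parameter sets, which limit how sharp a gate or how narrow an expert can be. We show that model selection does not need these limits.

### 1.1. MoE models for heterogeneous data

**Definition of the models.** We observe independent pairs $Z_n=(X_n,Y_n)\in\mathbb R^P\times\mathbb R^Q$, $n\in[N]$. The laws of the $X_n$ are arbitrary, and given $X_n=x$ the response has Lebesgue density $s_0(\cdot\mid x)$. We approximate $s_0$ by

$$
s(y\mid x)=\sum_{k=1}^K g_k(x)\,\frac{\psi\big((y-v_k(x))^\top\Sigma_k^{-1}(y-v_k(x))\big)}{\sqrt{\det\Sigma_k}},
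\qquad g_k=\frac{e^{w_k}}{\sum_l e^{w_l}},
\tag{1}
$$

with polynomial scores $w_k$, polynomial means $v_k$ and block-diagonal $\Sigma_k$. Unless stated otherwise the experts are Gaussian, so the generator is $\psi(q)=(2\pi)^{-Q/2}e^{-q/2}$.

**The model selection problem.** Consider models $S_m$ of dimension $D_m$, with weights $\xi_m\ge0$ such that $\Xi=\sum_m e^{-\xi_m}<\infty$. Theorem 1 of Nguyen et al. (2023) concerns the penalized maximum likelihood estimator (PMLE) on a random subcollection $\widetilde{\mathcal M}$. It assumes that:

- **(a)** the covariates, the gate and regression coefficients, the number of experts and the degrees are bounded;
- **(b)** all covariance eigenvalues lie in an interval $[c_\Sigma,C_\Sigma]\subset(0,\infty)$;
- **(c)** every model contains a near Kullback–Leibler projection $\bar s_m$ of $s_0$ with $\bar s_m\ge e^{-\tau}s_0$.

For $\operatorname{pen}(m)\ge\kappa[(C+\ln N)D_m+(1\vee\tau)\xi_m]$ it gives, up to optimization tolerances,

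$$
\mathbb E\,\mathrm{JKL}_\rho(s_0,\hat s)\le C_1\,\mathbb E\inf_{m\in\widetilde{\mathcal M}}\Big\{\inf_{t\in S_m}\mathrm{KL}(s_0,t)+\frac{2\operatorname{pen}(m)}N\Big\}+C_2(1\vee\tau)\frac{\Xi^2}N .
\tag{2}
$$

The losses are recalled in Section 3.1. The constant $C_1>1$ is arbitrary, while $C$ depends on $P$, $Q$ and the bounds in (a) and (b). Condition (c) forces $s_0$ to have Gaussian tails, and it puts the unknown number $\tau$ in the penalty.

### 1.2. Related works

Inequality (2) continues the work of Massart (2007), Cohen and Le Pennec (2011), Montuelle and Le Pennec (2014), Devijver (2015, 2017) and Nguyen et al. (2022). The mixture results in this line rest on bracketing entropy over bounded parameter sets. Recent oracle inequalities for MoE regression also use compact gate parameters (He et al., 2026), or bounded experts with Lipschitz parametrizations (Ghosh et al., 2026).

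The closest methodology is $\rho$-estimation (Baraud et al., 2017; Baraud and Birgé, 2018), from which we take the penalized min–max form of our criterion. It gives Hellinger oracle inequalities without conditions on the truth, but with a large leading constant. Baraud (2011) selects among arbitrary estimators by robust tests, and Lecestre (2023) applies $\rho$-estimation to mixtures with constant weights. For softmax gates, the general VC bounds of Karpinski and Macintyre (1997) would lead to a penalty at least quadratic in $D_m$.

Clipped likelihood ratios are due to Huber (1965). We count sign patterns as in Warren (1968) and Goldberg and Jerrum (1995), and we use the offset symmetrization of Liang et al. (2015).

### 1.3. Main contributions

Theorem 1 strengthens (2) without assuming (a), (b) or (c), for a clipped version of the PMLE. Corollary 3 covers elliptical experts, an extension proposed by Nguyen et al. (2023). Theorem 4 improves (2) for the unmodified PMLE, and Proposition 5 shows why Theorem 1 needs a different estimator. Theorem 6 gives the lower bound.

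**Notations.** We write $[N]=\{1,\dots,N\}$, $[u]_a^b=(u\vee a)\wedge b$, $\ln_+u=(\ln u)\vee0$ and $t(Z_n)=t(Y_n\mid X_n)$. The average law of the $X_n$ is $\mu$, and $\mathbb Pf=\iint fs_0\,dy\,d\mu$. The letters $c,c'$ denote positive universal constants that may change from line to line.

**Paper organization.** Section 2 defines the models, Section 3 states the results, and Section 4 describes their use with fitted models. The proofs are in Appendices A–E.

## 2. Collection of PSGaBloME models

### 2.1. Relevant variables, ranks and blocks

An index is $m=(K,D_W,D_V,\mathbf B,J,\mathbf R)$. Here $J\subset[P]$ is the set of relevant inputs, $j=|J|\ge1$, and $1\le R_{kd}\le j\wedge Q$. The unconstrained model with index $m$ consists of all densities (1) with $w_K=0$ and

$$
w_k(x)=\omega_{k0}+\sum_{d=1}^{D_W}\omega_{kd}^\top x_J^d,\qquad
v_k(x)=\upsilon_{k0}+\sum_{d=1}^{D_V}\Upsilon_{kd}\,x_J^d,\qquad \operatorname{rank}\Upsilon_{kd}\le R_{kd}.
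$$

Powers are taken coordinatewise, and we set $D_W=1$ when $K=1$. The matrix $\Sigma_k$ is any positive definite matrix that is block-diagonal along the partition $B_k$ of $[Q]$. The dimension is

$$
D_m=(K-1)(1+jD_W)+KQ+\sum_{k,d}R_{kd}(j+Q-R_{kd})+\sum_k\sum_{b\in B_k}\frac{|b|(|b|+1)}2 .
$$

Our oracle inequalities use only that $w_k$ is linear in its coefficients. They therefore allow interaction terms in the gates, with $1+jD_W$ replaced by the number of monomials.

### 2.2. The collection and its complexity

Let $\mathcal M$ be any set of indices. For $m\in\mathcal M$, let $S_m$ be any nonempty subset of the unconstrained model. This includes the bounded models of Nguyen et al. (2023).

We say that a generator has *$H$ pieces* if $\ln\psi$ is finite, continuous, and affine on each of $H$ intervals that partition $[0,\infty)$. The Gaussian generator has $H=1$. Define

$$
\Delta_m=D_m\ln\frac{eKHN}{D_m}\quad\text{if }D_m\le N,\qquad \Delta_m=N\quad\text{otherwise}.
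$$

Since $K\le D_m$, Gaussian experts satisfy $\Delta_m\le D_m\ln(eN)$.

Fix weights $\xi_m\ge0$ with $\Xi=\sum_m e^{-\xi_m}<\infty$. One choice that gives $\Xi\le1$ on the set of all indices is

$$
\xi_m=K+D_W+D_V+j+\sum_{k,d}R_{kd}+j\ln\frac{eP}j+KQ\ln Q .
\tag{3}
$$

Indeed, $\sum_{i\ge1}e^{-i}<1$, $\binom Pj\le(eP/j)^j$, and $[Q]$ has at most $Q^Q$ partitions. Each of the first five terms is at most $D_m$. The last term can be omitted when all covariances are diagonal.

## 3. Main theoretical results

### 3.1. Loss functions and the clipped likelihood estimator

The usual tensorized losses are

$$
\mathrm{KL}(s_0,t)=\mathbb P\ln\frac{s_0}t,\qquad
\mathrm{JKL}_\rho(s_0,t)=\frac1\rho\,\mathrm{KL}\big(s_0,(1-\rho)s_0+\rho t\big),\qquad
h^2(s_0,t)=\iint(\sqrt{s_0}-\sqrt t)^2\,dy\,d\mu,
$$

where $0<\rho<1$. For $L\ge2$ we also use the truncated divergence

$$
\mathrm{KL}_L(s_0,t)=\mathbb P\Big[L\wedge\ln\frac{s_0}t\Big],
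$$

which is nondecreasing in $L$. Put $L_\rho=2\vee\rho^{-1}\ln\frac1{1-\rho}$. Appendix B.1 shows that

$$
h^2\le \mathrm{KL}_L\le \mathrm{KL}\wedge 4Lh^2,\qquad \mathrm{JKL}_\rho\le\mathrm{KL}_{L_\rho}.
\tag{4}
$$

Fix $L\ge2$ and $C_1>1$. Let $I\ge2$ be the least integer with $(I+6)/(I-1)\le C_1$, and set

$$
L_i=3^i(L\vee\ln I)\quad(0\le i\le I),\qquad A=L_I .
$$

A *candidate* is a pair $(m,s)$ with $m\in\mathcal M$ and $s\in S_m$. For candidates $\mathbf a=(m,s)$ and $\mathbf b=(m',t)$, define

$$
\Gamma_i(\mathbf a,\mathbf b)=\sum_{n=1}^N\Big[\ln\frac{t(Z_n)}{s(Z_n)}\Big]_{-2L_i}^{2L_i}+\operatorname{pen}(m)-\operatorname{pen}(m').
$$

Given a nonempty set $\mathcal C$ of candidates, a *clipped PMLE* is any $(\hat m,\hat s)\in\mathcal C$ that minimizes

$$
\operatorname{crit}(\mathbf a)=\frac1I\sum_{i=0}^{I-1}\ \sup_{\mathbf b\in\mathcal C}\Gamma_i(\mathbf a,\mathbf b)
\tag{5}
$$

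up to a tolerance $\eta$. The criterion is finite and nonnegative, so a clipped PMLE exists for every $\eta>0$, even when the likelihood is unbounded. Without clipping, (5) reduces to the penalized negative log-likelihood, up to an additive constant.

### 3.2. Oracle inequality

Our main result is proved in Appendix A.

**Theorem 1.** *Let the generator be Gaussian, or more generally have $H$ pieces. Given $L\ge2$ and $C_1>1$, there are constants $\kappa$ and $C_2$, depending only on $L$ and $C_1$, with the following property. Suppose that*

$$
\operatorname{pen}(m)\ge\kappa(\Delta_m+\xi_m)\qquad\text{for all }m\in\mathcal M.
$$

*Then for every $s_0$, every design and every $z>0$, with probability at least $1-e^{-z}$, simultaneously for all nonempty sets $\mathcal C$ of candidates, every clipped PMLE satisfies*

$$
\mathrm{KL}_L(s_0,\hat s)+\frac{\operatorname{pen}(\hat m)}N\le C_1\inf_{(m,t)\in\mathcal C}\Big\{\mathrm{KL}_A(s_0,t)+\frac{\operatorname{pen}(m)}N\Big\}+\frac{C_2(1+\ln_+\Xi+z)+C_1\eta}N .
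\tag{6}
$$

Take $L=L_\rho$ and $\mathcal C=\{(m,t):m\in\widetilde{\mathcal M},\ t\in S_m\}$, for any random subcollection $\widetilde{\mathcal M}$. Assuming as usual that the selections are measurable, (4) and integration in $z$ give

$$
\mathbb E\,\mathrm{JKL}_\rho(s_0,\hat s)\le C_1\,\mathbb E\inf_{m\in\widetilde{\mathcal M}}\Big\{\inf_{t\in S_m}(\mathrm{KL}\wedge4Ah^2)(s_0,t)+\frac{\operatorname{pen}(m)}N\Big\}+\frac{C_2(2+\ln_+\Xi)+C_1\eta}N .
\tag{7}
$$

**Remark 2.** Inequality (7) has the same loss and leading constant as (2), and needs none of (a)–(c). The penalty contains neither $\tau$ nor $C$, and the remainder is logarithmic rather than quadratic in $\Xi$. The bias is small whenever $s_0$ is close to a model in Hellinger distance, even if every Kullback–Leibler divergence is infinite. By (4), inequality (6) also gives an oracle inequality with $h^2$ on both sides.

**Main challenges in the proof of Theorem 1.** The unconstrained models have infinite bracketing entropy. We use instead the fact that $t/(t+s_0)$ is a partial sum of a softmax vector whose scores are polynomials in at most $2D_m$ coordinates. Comparing score differences with a grid determines this quantity to any precision, and Warren's theorem counts the outcomes at a cost linear in $D_m$.

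The second difficulty is the leading constant. With one clipping level, the min–max argument counts the bias twice. With the levels $L_0,\dots,L_{I-1}$, the surplus terms form a telescoping sum, and averaging divides that sum by $I$.

Since the bias in (6) is stable under small $L^1$ perturbations, Theorem 1 extends to other experts (Appendix B.4).

**Corollary 3.** *Let $\psi\ge0$ be any nonincreasing generator with $\int\psi(\|y\|^2)\,dy=1$ and $\int\big|\ln\|y\|^2\big|\,\psi(\|y\|^2)\,dy\le B$, where $B\ge1$. Suppose that $\operatorname{pen}(m)\ge\kappa[7D_m\ln(eBN)+\xi_m]$. Select the parameters by computing (5) with the explicit surrogate generator $\tilde\psi$ of Appendix B.4. Then (6) holds for the mixtures with generator $\psi$, with a larger $C_2$ that still depends only on $L$ and $C_1$.*

For example, Student experts with at least one degree of freedom have $B\le c\ln(eQ)$.

### 3.3. The penalized maximum likelihood estimator

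A PMLE minimizes $-\sum_n\ln s(Z_n)+\operatorname{pen}(m)$ over $m\in\widetilde{\mathcal M}$ and $s\in S_m$, up to a tolerance $\eta$. It needs some restriction on the covariances, since otherwise the likelihood is unbounded. Condition (b) suffices.

**Theorem 4.** *Assume Gaussian experts and (b), and put $\Lambda=C_\Sigma/c_\Sigma$. Given $L\ge2$ and $C_1>1$, there are constants $\kappa$ and $C_2$, depending only on $L$ and $C_1$, with the following property. Let*

$$
\operatorname{pen}(m)\ge\kappa[D_m\ln(eN\Lambda)+\xi_m],
$$

*and fix any $\bar s_m\in S_m$, $m\in\mathcal M$. If $\bar s_m\ge e^{-\tau}s_0$ for all $m$, then a PMLE on any random subcollection satisfies*

$$
\mathbb E\,\mathrm{KL}_L(s_0,\hat s)\le C_1\,\mathbb E\inf_{m\in\widetilde{\mathcal M}}\Big\{\mathrm{KL}(s_0,\bar s_m)+\frac{\operatorname{pen}(m)+\kappa\tau\xi_m}N\Big\}+\frac{C_2(1+\tau)(1+\ln_+\Xi)+C_1\eta}N .
$$

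*If $\widetilde{\mathcal M}$ is deterministic, the same bound holds with $\tau=0$ and no condition on $s_0$ or $\bar s_m$.*

For $\Xi\ge1$, this contains (2) up to the tolerance terms, with $C=1+\ln\Lambda$ and without (a). The penalty no longer requires knowledge of $\tau$. For random subcollections, however, domination cannot simply be deleted.

**Proposition 5.** *There is a sequence of problems with covariates in a cube, $\Lambda=1$, $D_m\le4$, $\xi_m=\ln(2N^2)$ and $\Xi=1$, together with random subcollections, such that:*

1. *the subcollection always contains a density within Kullback–Leibler divergence $1/(2N)$ of $s_0$;*
2. *every PMLE with penalties in $[0,N]$ and $\eta\le1$ has $\liminf_N\mathbb E\,h^2(s_0,\hat s)>0$.*

On the same problems, Theorem 1 gives the clipped PMLE a risk of order at most $(\ln N)/N$. Theorem 4 and Proposition 5 are proved in Appendices C and D.

### 3.4. Minimax lower bound

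Let $\mathcal F(K,j,R)$ be the union over $|J|=j$ of the unconstrained Gaussian models with $K$ experts, $D_W=D_V=1$, diagonal covariances and ranks at most $R$. Define

$$
\mathfrak R=\inf_{\hat s}\ \sup_{\mu}\ \sup_{s_0\in\mathcal F(K,j,R)}\mathbb E\,h^2(s_0,\hat s),
$$

where the covariates are i.i.d. with law $\mu$ on $[0,1]^P$. The following result is proved in Appendix E.

**Theorem 6.** *For $K\ge2$, $4\le j\le P\wedge N$ and $1\le R\le j\wedge Q$,*

$$
c\Big(1\wedge\frac{Kj\ln\frac{eN}j+KR(j+Q)+j\ln\frac{eP}j}N\Big)\le\mathfrak R\le c'\Big(1\wedge\frac{KR(j+Q)\ln\frac{eN}j+j\ln\frac{eP}j}N\Big).
$$

*One clipped PMLE attains the upper bound for all $K,j,R$ and $\mu$. The lower bound remains valid when all covariances are the identity.*

The two sides agree up to constants when $R=O(1)$ and $Q=O(j)$. In particular, for a scalar response,

$$
\mathfrak R\asymp1\wedge\frac{Kj\ln(eN/j)+j\ln(eP/j)}N .
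$$

In this case $D_m\asymp Kj$, so neither $K$ nor $N/D_m$ can be removed from the logarithm in $\Delta_m$.

## 4. Practical procedure

Theorem 1 applies to any finite list of fitted densities.

1. Construct a collection of models, for instance with the Lasso procedures of Nguyen et al. (2023).
2. Refit each model by EM, from any number of starting points.
3. Minimize (5) over the resulting list $\mathcal C$.

Once the log-densities have been evaluated, the last step takes $O(IN|\mathcal C|^2)$ operations. Inequality (6) compares the selected fit with the best fit in the list. All three steps may use the same data, and EM need not reach a global maximum.

## 5. Conclusion and perspectives

Joint rank and variable selection in PSGaBloME models admits an oracle inequality with leading constant close to one, with no condition on the parameters, the design or the true density. Three limitations remain. Our constants are not suitable for numerical calibration. We give no efficient algorithm for minimizing (5) over entire models. Finally, for large ranks or $Q\gg j$, Theorem 6 leaves a gap of at most a factor $\ln(eN/j)$.

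## Appendix A. Proof of Theorem 1

**Sketch of the proof.** Proposition 7 is deterministic and applies to any positive conditional densities. It reduces the theorem to deviation bounds for one model at a time, which Lemma 8 supplies. From now on we omit the first argument $s_0$ of the losses and write $U_t=\ln(s_0/t)$.

### A.1. A selection theorem for arbitrary candidates

**Proposition 7.** *Let $\delta=1/I$, $f_{i,t}^+=[U_t]_{-L_i}^{3L_i}$ and $f_{i,t}^-=[U_t]_{-3L_i}^{L_i}$. Suppose that $W\ge0$ satisfies*

$$
\pm\Big(\sum_nf_{i,t}^\pm(Z_n)-N\mathbb Pf_{i,t}^\pm\Big)\le\delta Nh^2(t)+\delta\operatorname{pen}(m)+W
\tag{8}
$$

*for both signs, all $0\le i<I$ and all candidates $(m,t)$. Put $\Phi_i(m,t)=N\,\mathrm{KL}_{L_i}(t)+\operatorname{pen}(m)$. Then, for every $\mathcal C$, a clipped PMLE $\hat{\mathbf a}$ satisfies*

$$
\Phi_0(\hat{\mathbf a})\le C_1\Big(\inf_{\mathcal C}\Phi_I+4W+\eta\Big).
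$$

**Proof.** *Step 1: separating the two candidates.* For real $u,v$ and $l>0$,

$$
[u-v]_{-2l}^{2l}\le[u]_{-l}^{3l}-[v]_{-3l}^{l}.
\tag{9}
$$

Indeed, the right side is always at least $-2l$. It is at least $2l$ if $u>3l$ or $v<-3l$, and at least $u-v$ otherwise.

*Step 2: the means.* Clearly $\mathbb Pf_{i,t}^-\ge\mathrm{KL}_{L_i}(t)$. For the other sign, note that

$$
r\le e(\sqrt r-1)^2\qquad\text{for }r\ge e^2.
\tag{10}
$$

Together with $\ln x\le x/e$, this gives $(\ln r-L_i)_+\le e^{-L_i}(\sqrt r-1)^2$. Since $e^{-L_i}\le\delta$, taking $r=t/s_0$ yields

$$
\mathbb Pf_{i,t}^+\le\mathrm{KL}_{L_{i+1}}(t)+\delta h^2(t).
$$

Apply (9) to $\ln(t/s)=U_s-U_t$, and then use (8) and $h^2\le\mathrm{KL}_{L_i}$. We obtain

$$
\Gamma_i(\mathbf a,\mathbf b)\le(1+2\delta)\Phi_{i+1}(\mathbf a)-(1-\delta)\Phi_i(\mathbf b)+2W.
\tag{11}
$$

*Step 3: telescoping.* Write $\Phi_i^*=\inf_{\mathcal C}\Phi_i$, so that $0\le\Phi_0^*\le\dots\le\Phi_I^*<\infty$. By (11),

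$$
\inf_{\mathcal C}\operatorname{crit}\le(1+2\delta)\Phi_I^*-\frac{1-\delta}I\sum_{i<I}\Phi_i^*+2W.
$$

Since $\Gamma_i(\hat{\mathbf a},\mathbf b)=-\Gamma_i(\mathbf b,\hat{\mathbf a})$, inequality (11) also gives

$$
\operatorname{crit}(\hat{\mathbf a})\ge(1-\delta)\Phi_0(\hat{\mathbf a})-\frac{1+2\delta}I\sum_{i<I}\Phi_{i+1}^*-2W.
$$

Combining these with $\operatorname{crit}(\hat{\mathbf a})\le\inf_{\mathcal C}\operatorname{crit}+\eta$,

$$
\begin{aligned}
(1-\delta)\Phi_0(\hat{\mathbf a})&\le(1+2\delta)\Phi_I^*+\frac{3\delta}I\sum_{i<I}\Phi_{i+1}^*+\frac{1-\delta}I(\Phi_I^*-\Phi_0^*)+4W+\eta\\
&\le(1+6\delta)\Phi_I^*+4W+\eta .
\end{aligned}
$$

Finally, $(1+6\delta)/(1-\delta)=(I+6)/(I-1)\le C_1$. ∎

### A.2. Details of the proof of Theorem 1

The next lemma is proved in Appendix B.3. Suprema over $S_m$ are measurable, because the quantities involved are continuous in the parameters.

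**Lemma 8.** *Let $A\ge2$, $0<\delta\le1$, $\lambda=\delta/(20A^2)$ and $-A\le a<0<b\le A$. Fix a sign, let $f_t=\pm[U_t]_a^b$, and set*

$$
V_m=\sup_{t\in S_m}\Big\{\sum_nf_t(Z_n)-N\mathbb Pf_t-\delta Nh^2(t)\Big\}.
$$

*Then $\mathbb Ee^{\lambda V_m}\le e^{12A\Delta_m}$.*

Take $A=L_I$, $\delta=1/I$ and $\kappa=240A^3I^2$. Then $\lambda\delta\operatorname{pen}(m)\ge12A\Delta_m+\xi_m$. Let $W$ be the least nonnegative number satisfying (8). Lemma 8, Markov's inequality and a union bound over levels, signs and models give

$$
\Pr(W>w)\le2I\,\Xi\,e^{-\lambda w}\qquad(w\ge0).
$$

Hence $W\le\lambda^{-1}(\ln(2I)+\ln_+\Xi+z)$ with probability at least $1-e^{-z}$. This event does not depend on $\mathcal C$. Proposition 7 and $L\le L_0$ now give (6). ∎

## Appendix B. Lemma proofs

### B.1. Proof of (4)

Put $r=t/s_0$, $u=\sqrt r$ and $F=r-1+L\wedge(-\ln r)$. With $\beta=1-\mathbb Pr\ge0$, we have

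$$
\mathrm{KL}_L=\mathbb PF+\beta,\qquad h^2=\mathbb P(u-1)^2+\beta .
$$

The inequalities $\ln u\le u-1$ and $L\ge2$ give $F\ge(u-1)^2$. If $u\ge1/2$, then $-\ln u\le1/u-1$ gives $F\le(1+2/u)(u-1)^2\le5(u-1)^2$. If $u<1/2$, then $F\le L\le4L(u-1)^2$. Thus $h^2\le\mathrm{KL}_L\le4Lh^2$, and $\mathrm{KL}_L\le\mathrm{KL}$ is immediate.

The integrand of $\mathrm{JKL}_\rho$ is $-\rho^{-1}\ln(1-\rho+\rho r)$. It is at most $L_\rho$, and by concavity it is at most $-\ln r$. ∎

### B.2. Entropy of the unconstrained models

We use the following form of Warren's theorem (Goldberg and Jerrum, 1995).

**Lemma 9.** *If $M\ge p$, then $M$ real polynomials of degree at most $d$ in $p$ variables realize at most $(8edM/p)^p$ sign vectors in $\{-,0,+\}^M$.*

We call a nonempty set of parameters with a common sign vector a *cell*.

**Lemma 10.** *Let $0<\epsilon\le1$, $G=\lceil\epsilon^{-1}\ln(\nu/\epsilon)\rceil$ and $b,b'\in\mathbb R^\nu$. Suppose that $b_i-b_l-g\epsilon$ and $b_i'-b_l'-g\epsilon$ have the same sign for all $i,l\in[\nu]$ and all integers $0\le g\le G$. Then, for every $S\subset[\nu]$,*

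$$
\left|\frac{\sum_{l\in S}e^{b_l}}{\sum_le^{b_l}}-\frac{\sum_{l\in S}e^{b_l'}}{\sum_le^{b_l'}}\right|\le3\epsilon .
$$

**Proof.** The case $g=0$ shows that the two vectors have a common maximal coordinate. Translate each vector so that this coordinate is zero. For each $l$, either $|b_l-b_l'|\le\epsilon$ or both numbers are below $-G\epsilon$. In both cases,

$$
|e^{b_l}-e^{b_l'}|\le2\epsilon e^{b_l}+\epsilon/\nu .
$$

Let $\alpha$ and $\beta$ be the sums of $e^{b_l}$ over $S$ and its complement, and define $\alpha',\beta'$ likewise. Since $\alpha+\beta\ge1$, the difference in the statement equals

$$
\frac{|(\alpha-\alpha')\beta'-\alpha'(\beta-\beta')|}{(\alpha+\beta)(\alpha'+\beta')}\le\frac{|\alpha-\alpha'|+|\beta-\beta'|}{\alpha+\beta}\le3\epsilon .\qquad∎
$$

**Polynomial coordinates.** Factor each $\Upsilon_{kd}$ as a $Q\times R_{kd}$ matrix times an $R_{kd}\times j$ matrix. Use as coordinates:

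- the gate coefficients and the intercepts;
- the entries of these factors;
- the free entries of $\Omega_k=\Sigma_k^{-1}$;
- the numbers $\zeta_k=\frac12\ln\det\Omega_k$.

Treating $\zeta_k$ as a free variable can only increase the number of sign vectors. Since $R(j+Q)\le2R(j+Q-R)$ and $K\le KQ$, there are at most $2D_m$ coordinates, and we pad to exactly $2D_m$. For fixed $(x,y)$, the quantities $w_k(x)$, $v_k(x)$ and $q_k=(y-v_k(x))^\top\Omega_k(y-v_k(x))$ are polynomials of degrees at most $1$, $2$ and $5$.

**Lemma 11.** *Let $D=D_m\le N$ and $0<\epsilon\le1$. Fix any points $z_1,\dots,z_N$ and numbers $\sigma_1,\dots,\sigma_N>0$. Then $S_m$ is covered by at most*

$$
\Big(\frac{707K^3H^2N}{D\epsilon^2}\Big)^{2D}
$$

*sets, on each of which every ratio $t(z_n)/(t(z_n)+\sigma_n)$ varies by at most $3\epsilon$.*

**Proof.** At the point $z_n$,

$$
\frac t{t+\sigma_n}=\frac{\sum_ke^{w_k+\zeta_k+\ln\psi(q_k)}}{\sum_ke^{w_k+\zeta_k+\ln\psi(q_k)}+\sum_ke^{w_k+\ln\sigma_n}}.
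\tag{12}
$$

Let $\ell_1,\dots,\ell_H$ be the affine pieces of $\ln\psi$. Consider the $K(H+1)$ polynomials $w_k+\zeta_k+\ell_i(q_k)$ and $w_k+\ln\sigma_n$. For each ordered pair of them, record the sign of their difference minus $g\epsilon$, for $0\le g\le G$. Here $G$ is as in Lemma 10 with $\nu=2K$, so $G+1\le3K/\epsilon^2$. Record also the sign of $q_k$ minus each breakpoint of $\ln\psi$.

Over all $n$, this uses at most $13NK^3H^2/\epsilon^2$ polynomials of degree at most $5$. This bound exceeds $2D$, so Lemma 9 gives the stated number of cells. On a cell, the active piece of each $\ln\psi(q_k)$ is fixed, and Lemma 10 applies to the $2K$ exponents in (12). ∎

### B.3. Proof of Lemma 8

If $D=D_m>N$, then $\lambda V_m\le2\lambda AN\le\Delta_m$. Assume therefore that $D\le N$.

*Step 1: symmetrization.* Considering separately $\sqrt{t/s_0}\ge1/2$ and $\sqrt{t/s_0}<1/2$ gives $|f_t|\le2A|\sqrt{t/s_0}-1|$. Hence $\delta h^2(t)\ge\gamma\mathbb Pf_t^2$, where $\gamma=\delta/(4A^2)=5\lambda$. Put $\tilde f_t=f_t+\gamma f_t^2/2$. At each observation,

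$$
f_t-\mathbb Ef_t-\gamma\mathbb Ef_t^2=\tilde f_t-\mathbb E\tilde f_t-\tfrac\gamma2\big(f_t^2+\mathbb Ef_t^2\big).
$$

Replace the expectations by an independent copy of the sample, using Jensen's inequality. Exchange each observation with its copy according to independent uniform signs $\varepsilon_n$. The Cauchy–Schwarz inequality then gives

$$
\mathbb Ee^{\lambda V_m}\le\mathbb E\exp\Big(2\lambda\sup_{t\in S_m}\sum_n\big[\varepsilon_n\tilde f_t(Z_n)-\tfrac\gamma2f_t^2(Z_n)\big]\Big).
\tag{13}
$$

*Step 2: a fixed density.* Condition on the sample. Since $|\tilde f_t|\le\frac32|f_t|$ and $\lambda\le2\gamma/9$,

$$
\mathbb E_\varepsilon\exp\Big(\sum_n\big[2\lambda\varepsilon_n\tilde f_t(Z_n)-\lambda\gamma f_t^2(Z_n)\big]\Big)\le\exp\Big(\big(\tfrac92\lambda^2-\lambda\gamma\big)\sum_nf_t^2(Z_n)\Big)\le1.
$$

*Step 3: covering.* Apply Lemma 11 with $\sigma_n=s_0(Z_n)$, which is almost surely positive and finite, and with $\epsilon=e^{-A}D/N$. The logarithm of the number of sets is at most

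$$
6D\ln(9KHN/D)+4AD\le(14+4A)\Delta_m .
$$

Now $f_t=\pm[\ln((1-p)/p)]_a^b$ with $p=t/(t+s_0)$, and this is a $4e^A$-Lipschitz function of $p$. So each $f_t(Z_n)$ varies by at most $12D/N$ on each set.

Each summand in (13) is $3$-Lipschitz in $f_t(Z_n)$. Replacing $t$ by a representative of its set therefore changes the exponent by at most $72\lambda D\le\Delta_m$. Summing the bound of Step 2 over the representatives gives

$$
\mathbb Ee^{\lambda V_m}\le e^{(15+4A)\Delta_m}\le e^{12A\Delta_m}.\qquad∎
$$

### B.4. Proof of Corollary 3

We identify a generator with the function $y\mapsto\psi(\|y\|^2)$ on $\mathbb R^Q$. Put $\epsilon=1/(10N)$. Let $\psi_1$ be the mixture of $\psi$ and the Gaussian generator with weights $1-\epsilon$ and $\epsilon$. It is positive and nonincreasing.

Set $q_i=e^{i\epsilon/Q}$ and $n_0=\lceil BQ/\epsilon^2\rceil+2$. By Markov's inequality, $\psi_1$ gives mass at least $1-2\epsilon$ to $\{q_{2-n_0}\le\|y\|^2\le q_{n_0+2}\}$.

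Define $\ell(q_i)=\ln\psi_1(q_{i+1})$ for $|i|\le n_0$, and interpolate linearly. Extend $\ell$ continuously by a constant to the left. To the right, extend it by an affine piece so steep that $e^\ell$ has mass at most $\epsilon$ there. By monotonicity,

$$
e^{\ell}\le\psi_1\ \text{ on }(0,q_{n_0}],\qquad e^{\ell(q)}\ge\psi_1(e^{2\epsilon/Q}q)\ \text{ on }[q_{-n_0},q_{n_0}].
$$

After a change of scale, the second inequality shows that $e^\ell$ has mass at least $e^{-\epsilon}(1-2\epsilon)\ge1-3\epsilon$ on $\{\|y\|^2\le q_{n_0}\}$. Hence $\|e^\ell-\psi_1\|_1\le4\epsilon$.

Let $\tilde\psi$ be the normalization of $e^\ell$. Then $\|\tilde\psi-\psi\|_1\le10\epsilon=1/N$, and $\tilde\psi$ has $H=2n_0+2\le208BQN^2$ pieces. Since $K,Q\le D_m$, it follows that $\Delta_m\le7D_m\ln(eBN)$.

Theorem 1 thus applies to the mixtures with generator $\tilde\psi$. The $L^1$ distance is affine invariant, so changing the generator while keeping the parameters moves each $t(\cdot\mid x)$ by at most $1/N$ in $L^1$. The map $r\mapsto A\wedge(-\ln r)$ is $e^A$-Lipschitz, and likewise for $L\le A$. Each divergence in (6) therefore changes by at most $e^A/N$. ∎

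## Appendix C. Proof of Theorem 4

Rescale the response so that $c_\Sigma=1$ and $C_\Sigma=\Lambda$. Choose $\delta\in(0,1/3)$ with $(1+\delta)/(1-3\delta)\le C_1$. In this appendix, $A=L\vee\ln(e/\delta)$ and $\lambda=\delta/(20A^2)$.

### C.1. Localization

We have $\mathrm{KL}_L\le L$. For $\kappa\ge L$, the theorem is therefore trivial unless some $s^\circ=\bar s_m$ has $D_m\le N$ and $\mathrm{KL}(s^\circ)\le L$. Fix such a density, with means $v_l^\circ$, $l\in[K^\circ]$. Then $K^\circ,Q\le N$.

Let $\varrho(x,y)=\min_l\|y-v_l^\circ(x)\|$. Since $\int s^\circ e^{\varrho^2/(4\Lambda)}dy\le2^{Q/2}$, the Donsker–Varadhan inequality gives $\mathbb P\varrho^2\le4\Lambda(L+Q)\le8\Lambda LN$. With $r=\sqrt{\Lambda N^3}$, Markov's inequality shows that the event

$$
\mathcal E=\Big\{\max_n\varrho(Z_n)\le r\Big\}
$$

has $\Pr(\mathcal E^c)\le8L/N$. Its complement contributes at most $8L^2/N$ to the risk.

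### C.2. Large likelihood ratios

Write $h_x^2(t)$ for the squared Hellinger distance at the covariate value $x$, and set

$$
O_m=\sup_{t\in S_m}\sum_n\Big\{\big(-U_t(Z_n)-A\big)_+-\delta h_{X_n}^2(t)\Big\}.
$$

**Lemma 12.** $\mathbb E[\mathbf 1_{\mathcal E}e^{O_m}]\le(eN\Lambda)^{cD_m}$.

**Proof.** Condition on $X_n=x_n$, $n\in[N]$. Each set $E_n=\{y:\varrho(x_n,y)\le r\}$ has volume at most $\mathsf v=N(2r)^N$.

If $D_m>N^2$, we use $t\le1$, which gives $e^{O_m}\le\prod_n(1\vee s_0(Z_n)^{-1})$. The expectation on $\mathcal E$ is then at most $(1+\mathsf v)^N\le(eN\Lambda)^{cN^2}$.

Suppose now that $D_m\le N^2$. We use upper envelopes, as in Wong and Shen (1995), but construct them from sign patterns.

*Step 1: cells.* Put $\epsilon=1/(9\Lambda N^4)$ and $r'=r+\sqrt{2\Lambda\ln(\mathsf v/\epsilon)}$. In the coordinates of Appendix B.2, record the signs of:

- the polynomials of Lemma 10 for each vector $(w_k(x_n))_{k\in[K]}$;
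- each coordinate of $v_k(x_n)-v_l^\circ(x_n)$ minus $g\epsilon$, for all $k,l,n$ and integers $|g|\le\lceil r'/\epsilon\rceil$;
- each free entry of $\Omega_k$ minus $g\epsilon$, for integers $|g|\le\lceil1/\epsilon\rceil$.

There are at most $(eN\Lambda)^c$ such polynomials, so Lemma 9 gives at most $(eN\Lambda)^{c'D_m}$ cells. Restrict each cell to the parameters allowed in $S_m$. On a cell, each $g_k(x_n)$ varies by at most $3\epsilon$. Each entry of $\Omega_k$ lies in $[-1,1]$, and so varies by at most $\epsilon$.

*Step 2: envelopes.* Fix a cell and indices $n,k$, and let $\phi_k$ denote the $k$th expert density at $x_n$. We construct one function $\bar\phi_k$ such that, throughout the cell,

$$
\phi_k\le\bar\phi_k\ \text{ on }E_n,\qquad\int_{E_n}(\bar\phi_k-\phi_k)\le6Q^2\Lambda\epsilon .
\tag{14}
$$

Suppose first that $\|v_k(x_n)-v_l^\circ(x_n)\|_\infty>r'$ for all $l$, throughout the cell. Then $\phi_k\le e^{-(r'-r)^2/(2\Lambda)}=\epsilon/\mathsf v$ on $E_n$, and this constant is a suitable envelope.

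Otherwise, the recorded signs show that every coordinate of $v_k(x_n)$ varies by at most $\epsilon$ on the cell. Fix one pair $(v',\Omega')$ of mean and precision from the cell, and put $\theta=Q\Lambda\epsilon$. Note that $Q\theta\le1/9$. Every other pair $(v,\Omega)$ from the cell satisfies

$$
(1-\theta)\Omega'\preceq\Omega\preceq(1+\theta)\Omega',\qquad\|v-v'\|_{\Omega'}^2\le\theta^2,
$$

where $\|v\|_\Omega^2=v^\top\Omega v$. It follows that $\|y-v\|_\Omega^2\ge(1-\theta)^2\|y-v'\|_{\Omega'}^2-\theta$. Thus all the $\phi_k$ are dominated on $\mathbb R^Q$ by one multiple of a Gaussian density, whose integral is

$$
(1+\theta)^{Q/2}e^{\theta/2}(1-\theta)^{-Q}\le e^{3Q\theta}\le1+6Q\theta .
$$

This proves (14).

Set $u_n=\sum_k\big(\sup_{\text{cell}}g_k(x_n)\big)\bar\phi_k$. Since $KQ\le N^2$ and $Q\le N$, every $t$ in the cell satisfies

$$
t(\cdot\mid x_n)\le u_n\ \text{ on }E_n,\qquad\int_{E_n}\big(u_n-t(\cdot\mid x_n)\big)\le K(6Q^2\Lambda+3)\epsilon\le\frac1N .
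$$

*Step 3: integration.* Let $\beta_n=\int_{E_n}(e^{-A}u_n-s_0(\cdot\mid x_n))_+$. By (10), every $t$ in the cell satisfies

$$
\beta_n\le e^{1-A}h_{x_n}^2(t)+\frac1N\le\delta h_{x_n}^2(t)+\frac1N .
$$

On $\mathcal E$, the contribution of the cell to $e^{O_m}$ is therefore at most

$$
e\prod_ne^{-\beta_n}\Big(1\vee\frac{e^{-A}u_n(Y_n)}{s_0(Z_n)}\Big)\mathbf 1_{E_n}(Y_n).
$$

Its conditional expectation is at most $e\prod_ne^{-\beta_n}(1+\beta_n)\le e$. Summing over the cells proves the lemma. ∎

### C.3. End of the proof

Let $f_t=[U_t]_{-A}^L$, and let $V_m^\pm$ be the variables of Lemma 8 for $\pm f_t$. Write $X=(X_1,\dots,X_N)$. Applying (4) at each covariate value, and integrating the definition of $V_m^+$ over the responses, gives

$$
\sum_nh_{X_n}^2(t)\le\sum_n\mathbb E[f_t(Z_n)\mid X]\le N\mathbb Pf_t+\delta Nh^2(t)+\mathbb E[V_m^+\mid X].
$$

Moreover, $U_t\ge f_t-(-U_t-A)_+$ and $\mathbb Pf_t\ge\mathrm{KL}_L(t)\ge h^2(t)$. Hence, for all $t\in S_m$,

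$$
\sum_nU_t(Z_n)\ge(1-3\delta)N\,\mathrm{KL}_L(t)-T_m,\qquad T_m=V_m^-+\delta\,\mathbb E[V_m^+\mid X]+O_m .
$$

By Lemmas 8 and 12 and the inequalities of Hölder and Jensen, $\mathbb E[\mathbf 1_{\mathcal E}e^{\lambda T_m/3}]\le(eN\Lambda)^{cAD_m}$. Put $W=\mathbf 1_{\mathcal E}\sup_m(T_m-\operatorname{pen}(m))_+$. For $\kappa$ large in terms of $L$ and $C_1$, we get $\mathbb Ee^{\lambda W/3}\le1+\Xi$, so $\mathbb EW\le3\lambda^{-1}\ln(1+\Xi)$.

Write $G_m=\sum_nU_{\bar s_m}(Z_n)$. On $\mathcal E$, the definition of the PMLE gives

$$
(1-3\delta)N\,\mathrm{KL}_L(\hat s)\le\inf_{m\in\widetilde{\mathcal M}}\{G_m+\operatorname{pen}(m)\}+W+\eta .
\tag{15}
$$

*Deterministic collections.* Since $\mathbb Ee^{-G_m}\le1$, we have $\mathbb E(G_m)_+\le N\,\mathrm{KL}(\bar s_m)+1$. Taking expectations on $\mathcal E$ in (15), for each fixed $m$, proves this case.

*Random collections.* Let $\varphi(x)=e^x-1-x$ and $\lambda'=\delta/(2+\tau)$. For $u\le\tau$,

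$$
\varphi(\lambda'u)\le\lambda'^2u^2\le\lambda'\delta\,\varphi(-u),
$$

because $\varphi(x)\le x^2$ for $x\le1$ and $\varphi(-u)\ge u^2/(2+u_+)$. Also, $\mathbb P\varphi(-U_{\bar s_m})\le\mathrm{KL}(\bar s_m)$. By independence,

$$
\mathbb E\exp\big\{\lambda'\big(G_m-(1+\delta)N\,\mathrm{KL}(\bar s_m)\big)\big\}\le1 .
$$

Summing over $m$ with weights $e^{-\xi_m}$ yields a variable $W'\ge0$ with $\mathbb EW'\le\ln(1+\Xi)/\lambda'$ such that

$$
G_m\le(1+\delta)N\,\mathrm{KL}(\bar s_m)+\xi_m/\lambda'+W'\qquad\text{for all }m.
$$

For $\kappa\ge2/\delta^2$ we have $\xi_m/\lambda'\le\delta\operatorname{pen}(m)+\kappa\tau\xi_m$. Substituting in (15) and taking expectations completes the proof. ∎

## Appendix D. Proof of Proposition 5

Take $N\ge2$, $K=Q=1$, and covariates $(x_0,x_1,\dots,x_{N^2})$. The coordinate $x_0$ is Bernoulli$(1/2)$. Independently, $(x_1,\dots,x_{N^2})$ equals $0$ with probability $1-1/N$, and equals $\mathbf 1-e_p$ with probability $N^{-3}$ for each $p\in[N^2]$. Let

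$$
s_0(\cdot\mid x)=\mathcal N\Big(x_0+N\max_{p\ge1}x_p,\ 1\Big).
$$

For $p\in[N^2]$, define the models

$$
S_p=\{\mathcal N(a+bx_0+b'x_p,1):a,b,b'\in\mathbb R\},\qquad S_p'=\{\mathcal N(a+b'x_p,1):a,b'\in\mathbb R\}.
$$

The density $\mathcal N(x_0+Nx_p,1)\in S_p$ differs from $s_0$ only at $\mathbf 1-e_p$, so its divergence is $N^{-3}N^2/2=1/(2N)$. A member of $S_p'$ ignores $x_0$. By the triangle inequality, its squared Hellinger loss is at least $\frac14(1-1/N)\,h^2(\mathcal N(0,1),\mathcal N(1,1))$.

With probability tending to $1/e$, exactly one observation has $(x_1,\dots,x_{N^2})\ne0$. On this event, if that vector is $\mathbf 1-e_p$, use the subcollection $\{S_p,S'_{p'}\}$ for some $p'\ne p$. Off this event, use $\{S_1\}$. The first assertion follows.

On the event, $x_p=0$ throughout the sample. A member of $S_p$ must then fit the same mean to the exceptional observation and to any ordinary observation with the same $x_0$. Such an ordinary observation exists with probability tending to one. The residual sum of squares is then at least $(N+O_P(1))^2/2$.

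In $S'_{p'}$, the mean $Nx_{p'}$ has residual sum of squares $O_P(N)$. So the PMLE selects $S'_{p'}$ with probability tending to $1/e$, which proves the second assertion. ∎

## Appendix E. Proof of Theorem 6

### E.1. Upper bound

Use all models with $D_W=D_V=1$ and diagonal covariances, and the weights (3) without their last term. Apply Theorem 1 with $L=C_1=2$, $\eta=1$ and $\operatorname{pen}(m)=\kappa(\Delta_m+\xi_m)$.

The models that make up $\mathcal F(K,j,R)$ satisfy $Kj\le D_m\le3KR(j+Q)$. Hence $\Delta_m\le D_m\ln(eN/j)$ and $\xi_m\le5D_m+j\ln(eP/j)$. Integrating (6) and using $h^2\le2$ gives the upper bound.

### E.2. A testing bound

Let $\mu$ have finite support, and write $s_f(\cdot\mid x)=\mathcal N(f(x),\mathrm{Id})$. The risk of an estimator is continuous in $s_0$ for the distance $h$, so we may use densities in the closure of $\mathcal F(K,j,R)$. In particular, multiplying all scores by a number tending to infinity allows hard routing to the highest score.

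Let $\mathcal G$ be a finite family such that $s_{\theta f}$ lies in this closure for all $f\in\mathcal G$ and $0<\theta\le1$. Suppose that $\ln|\mathcal G|\ge cE>0$, and that distinct $f,f'\in\mathcal G$ satisfy

$$
ca\le d^2:=\int\|f-f'\|^2d\mu\le4a,\qquad\int\|f-f'\|^4d\mu\le12d^2 .
$$

The last condition is automatic when all $\|f(x)\|\le1$. We claim that

$$
\mathfrak R\ge c'\big(a\wedge E/N\big).
\tag{16}
$$

Indeed, $2(1-e^{-u})\ge2u-u^2$ gives

$$
h^2(s_{\theta f},s_{\theta f'})=\int2\big(1-e^{-\theta^2\|f-f'\|^2/8}\big)\,d\mu\ge\frac{\theta^2d^2}{16}.
$$

The Kullback–Leibler divergence between the two sample laws is at most $2N\theta^2a$. With $\theta^2=1\wedge\frac{\ln|\mathcal G|}{4Na}$, this is at most $\frac12\ln|\mathcal G|$. By Birgé's form of Fano's lemma (Massart, 2007, Chapter 2), every test then errs with probability at least a universal constant under some hypothesis. This proves (16).

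We use two standard packing bounds.

- For $T\ge2$, the set $[T]^n$ contains at least $e^{cn\ln T}$ words at mutual Hamming distance at least $n/4$ (Gilbert–Varshamov).
- For $P\ge4j$, there are at least $e^{cj\ln(P/j)}$ subsets of $[P]$ of size $j$ whose pairwise symmetric differences have size at least $j/2$ (Massart, 2007, Lemma 4.10).

### E.3. Four constructions

In the first two constructions, the first $K-1$ experts have mean $e_1$ and the last has mean $0$. Hard routing then realizes $f=e_1\mathbf 1_S$ on the support of $\mu$, for every union $S$ of $K-1$ half-spaces of $\mathbb R^j$.

**(i) Many experts.** Csikós et al. (2019) prove that, for $j\ge4$, unions of $k$ half-spaces shatter some set of at least $cjk\ln k$ points of $\mathbb R^j$. For $K\ge3$, take $k=K-1$, map this set affinely into the cube, and let $\mu$ be uniform on it. A binary packing gives (16) with $a=1$ and $E=Kj\ln K$. For $K=2$, the same bound follows from (ii).

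**(ii) Small regions.** We follow the use of sparse sets in Massart and Nédélec (2006). Put $k=K-1$, $p=\lfloor j/2\rfloor$ and $T=1+\lceil\sqrt{N/(Kj)}\rceil$. For $i\in[p]$ and $u\in\{1,\dots,kT\}/(kT)$, let $x_{i,u}$ have $(u,u^2)$ in coordinates $2i-1,2i$ and zeros elsewhere. Let $\mu$ be uniform on these points.

For any grid values $u_1,\dots,u_p$, the affine function

$$
x\mapsto\epsilon-1+\sum_{i=1}^p\Big(\frac{2x_{2i-1}}{u_i}-\frac{x_{2i}}{u_i^2}\Big)
$$

equals $\epsilon-(u/u_i-1)^2$ at $x_{i,u}$. For small $\epsilon>0$, it is positive at exactly one prescribed point of each parabola.

Divide each parabola into $k$ groups of $T$ points. A union of $k$ half-spaces can then select any one point from each of the $pk$ groups, and no other point. A packing of $[T]^{pk}$ gives (16) with $a=1/T$ and $E=pk\ln T$. By the choice of $T$,

$$
\mathfrak R\ge c\Big(1\wedge\frac{Kj}N\ln\Big(e+\frac N{Kj}\Big)\Big).
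$$

Since $\ln K+\ln(e+N/(Kj))\ge\frac12\ln(eN/j)$, constructions (i) and (ii) together give the term $Kj\ln(eN/j)$.

**(iii) Low-rank means.** Let $\mu$ be uniform on the points $(k/K,e_u)\in[0,1]^j$, for $k\in[K]$ and $u\in[j-1]$. The scores $2(k/K)x_1-(k/K)^2$, normalized by subtracting the last one, route $(k/K,e_u)$ to expert $k$. The values of $f$ at these points can thus be the columns of any $K$ matrices of size $Q\times(j-1)$ and rank at most $R$.

First, fill the first $R$ rows with entries $\pm R^{-1/2}$ and set the other rows to zero. A binary packing gives (16) with $a=1$ and $E=KR(j-1)$.

Next, restrict $\mu$ to $u\le R'=R\wedge(j-1)$. Fill these $R'$ columns with entries $\pm Q^{-1/2}$ and set the others to zero. This gives $a=1$ and $E=KR'Q$. The two bounds yield the term $KR(j+Q)$.

**(iv) Unknown variables.** If $P<4j$, the term $j\ln(eP/j)$ is covered by (iii). Otherwise, let $\mu$ be uniform on $\{0,1\}^P$, and give every expert the mean

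$$
f_J(x)=e_1\,j^{-1/2}\sum_{p\in J}(2x_p-1),
$$

where $J$ ranges over the packing of subsets above. Then $1/2\le d^2\le2$. The fourth moment of a Rademacher sum is at most $3d^4\le6d^2$. Thus (16) applies with $a=1$ and $E=j\ln(eP/j)$.

The maximum of these finitely many lower bounds is at least a constant times their sum, which proves the stated lower bound. All the constructions use identity covariances. ∎
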